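# Near-optimal Data-driven Prediction of Stable Systems and the Hardness of Fixed-lag Identification

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how accurately the response of an unknown stable linear time-invariant (LTI) system of lag at most $L$ can be predicted from exact inputs and noisy outputs. No excitation, controllability, or signal-to-noise condition is imposed. For noise with a known energy bound, a least-squares problem that weaves short data windows attains the locally minimax error, up to a factor $9(L+1)\sqrt{m+p}\,\kappa^2$ and a term proportional to the noise in the initial trajectory. Here $m$ and $p$ count inputs and outputs, and $\kappa$ is the condition number of the system's denominator. The factor is independent of the data and the horizon. For one open-loop record with white Gaussian noise and a known bound on $\kappa$, we obtain a similar guarantee and a necessary and sufficient condition for consistent prediction. Unless $\mathrm P=\mathrm{NP}$, no polynomial-time method that identifies a model of lag $L$ and then simulates it has such a guarantee, even for exact data and bounded $\kappa$. For one-step prediction with bounded noise our factor is linear in $\kappa$. Unless $\mathrm{NP}=\mathrm{RP}$, no polynomial-time predictor achieves a smaller exponent.

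## I. Introduction

Data-driven simulation [1] and predictive control [2] compute future outputs from recorded trajectories. Their guarantees usually rest on the fundamental lemma [3], and hence on data rich enough to identify the system. Working in the informativity framework [4], Stevens and Coulson [5] showed that less is needed. They express each short window of the future trajectory as a combination of recorded windows and weave the results together, in the sense of [6]. If this succeeds, every system that explains the data has the same response. The method needs exact data and returns nothing when it fails. Noisy data are left open in [5].

For noisy data, upper bounds on the prediction error are known under persistency of excitation [7], under a rank condition with small noise [8], and in terms of the error in an estimated behavior [9]. Confidence regions are constructed in [10], and set-membership bounds in [11], [12]. Joint optimization over short segments was proposed and tested numerically in [13]. We know of no earlier polynomial-time predictor for multivariable systems whose error is matched by a lower bound for arbitrary data and horizons. Comparisons with identification have mostly concerned equivalence, bias, and variance [14]. We therefore ask: *How accurately does an arbitrary noisy dataset determine a given response, and can this accuracy be reached when identification is computationally out of reach?*

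We make three contributions, all for stable systems with noise on the outputs. First, a least-squares form of weaving (Algorithm 1) is optimal on every instance up to a factor that depends only on the dimensions and a condition number $\kappa$ (Theorem 1). Second, we extend this to random noise in one open-loop record (Theorem 2) and characterize when such a record permits consistent prediction (Corollary 1). Third, under standard complexity assumptions, identification at the given lag cannot match these guarantees in polynomial time, and no polynomial-time predictor can avoid the dependence on $\kappa$ (Theorem 3).

The third contribution builds on recent hardness proofs for static output feedback [15]–[18]. In particular, [15], [16] encode Boolean constraints in cubics placed at separated frequencies, and we also use this device. Hardness of finding a stable polynomial in an affine family is not enough here, because ill-conditioned instances could defeat the predictor as well. The new point is that the hard instances can have $\kappa$ bounded by an absolute constant. The resulting separation resembles that between proper and improper learning [19].

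Sections II and III set up the problem. Section IV analyzes the predictor, and Section V proves the hardness results. Section VI gives an example, and Section VII concludes.

*Notation:* The Euclidean and spectral norms are $\|\cdot\|$, the Frobenius norm is $\|\cdot\|_F$, and $\dagger$ denotes the pseudoinverse. We write $\|F\|_\infty=\max_{|z|=1}\|F(z)\|$. For a scalar polynomial, $\|F\|_1$ is the sum of the moduli of its coefficients. Throughout, $L\ge1$, $h=L+1$, and $q=(m+p)h$.

## II. Preliminaries

A *model* is a pair of real matrix polynomials $P(z)=\sum_{k=0}^LP_kz^k$ and $Q(z)=\sum_{k=0}^LQ_kz^k$, of sizes $p\times p$ and $p\times m$, with $P_0$ invertible. A signal $w=(u,y)$ of length $T>L$ is a *trajectory* of the model if
$$\sum_{k=0}^LP_ky(t-k)=\sum_{k=0}^LQ_ku(t-k),\qquad L\le t<T.\tag{1}$$
The model is *stable* if $\det P(z)\ne0$ for $|z|\le1$. By passing to a row-reduced kernel representation [20], every internally stable LTI system of lag at most $L$ satisfies (1) with a stable $P$. The *condition number* of a stable model is
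$$\kappa(P)=\|P\|_\infty\|P^{-1}\|_\infty .$$
It does not involve $Q$, so it places no restriction on gain or controllability.

Let $\mathcal H(w)$ be the depth-$h$ Hankel matrix of $u$ stacked above that of $y$. Its columns, which lie in $\mathbb R^q$, are the *windows* of $w$. Let $J=\binom{0}{I}\in\mathbb R^{q\times ph}$ embed the output coordinates. Then (1) reads $R\mathcal H(w)=0$, where
$$R=(-Q_L\ \cdots\ {-Q_0}\ \ P_L\ \cdots\ P_0).$$
Parseval's identity gives $\|RJ\|\le\|P\|_\infty$.

Let $\mathcal T_\tau(P)$ be the block lower triangular Toeplitz matrix of $P$ with $\tau$ block rows. Its norm is at most $\|P\|_\infty$. If $P$ is stable, the norm of its inverse is at most $\|P^{-1}\|_\infty$. For an output signal $e=(e^{\rm ini},e^{\rm f})$ with parts of lengths $L$ and $\tau$,
$$\operatorname{vec}\big(R\mathcal H(0,e)\big)=\mathcal T_\tau(P)e^{\rm f}+v,\qquad \|v\|\le\|P\|_\infty\|e^{\rm ini}\|.\tag{2}$$

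## III. Problem Statement

The *true system* is an unknown stable model $(P,Q)$, normalized by $P_0=I$. It generates

- one or more trajectories called *records*, with stacked outputs $y^{\rm d}$ and concatenated Hankel matrix $H$, and
- a *target* trajectory $w=(u^{\rm ini},u^{\rm f},y^{\rm ini},y^{\rm f})$, with initial length $L$, horizon $T_{\rm f}\ge1$, and $W=\mathcal H(w)$.

We know $L$ and all inputs. We measure $y^{\rm d}+\xi$ and $\tilde y^{\rm ini}=y^{\rm ini}+\xi^{\rm ini}$, and we must estimate $y^{\rm f}$. The measured data matrix is $\tilde H$. We abbreviate
$$a=\|P\|_\infty,\quad b=\|P^{-1}\|_\infty,\quad a_{\rm f}=\|\mathcal T_{T_{\rm f}}(P)\|,\quad b_{\rm f}=\|\mathcal T_{T_{\rm f}}(P)^{-1}\|,$$
and put $\kappa=ab$ and $\kappa_{\rm f}=a_{\rm f}b_{\rm f}$. Thus $\kappa_{\rm f}\le\kappa$, and $\kappa_{\rm f}=1$ when $T_{\rm f}=1$.

**Definition 1.** A stable model is *$\varepsilon$-explaining* if it has trajectories with the recorded inputs whose stacked outputs $y'$ satisfy $\|y'-y^{\rm d}\|\le\varepsilon$. Its *prediction* is its response to $u^{\rm f}$ from $(u^{\rm ini},y^{\rm ini})$. The *ambiguity* $\omega(\varepsilon)\in[0,\infty]$ is the supremum of the distances between $y^{\rm f}$ and the predictions of $\varepsilon$-explaining models with condition number at most $3\kappa$.

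The condition $\omega(0)=0$ is informativity for unique prediction [5] within this class. In general, $\omega$ is a local version of the modulus of continuity of [21]. The usual two-point argument shows that it bounds the minimax error over the models in Definition 1 from below.

**Lemma 1.** Suppose an $\varepsilon$-explaining model has its prediction at distance $\vartheta$ from $y^{\rm f}$. Every predictor errs by at least $\vartheta/2$ on this model or on the true one, for some noise with $\|\xi\|\le\varepsilon$. If instead $\xi\sim\mathcal N(0,\varepsilon^2I)$ with $\varepsilon>0$, its expected error is at least $\vartheta/4$ on one of the two. Both claims hold with $\xi^{\rm ini}=0$.

*Proof.* In the first case, both models can produce the measurement $y^{\rm d}$. In the second, the two laws have Kullback–Leibler divergence at most $1/2$. By Pinsker's inequality their total variation distance is at most $1/2$. The two expected errors therefore sum to at least $\vartheta/2$. ∎

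**Problem 1.** Find a polynomial-time predictor whose error exceeds the ambiguity by a factor independent of the records, the target, and the horizon. Determine whether identification followed by simulation can do the same.

## IV. Informativity for Prediction from Noisy Data

For a data matrix $D$ and $\varepsilon\ge0$, define the *weaving cost* of the target by
$$\Delta(D,\varepsilon)=\min\Big\{\big(\varepsilon^2\|G\|_F^2+\tfrac1h\|S\|_F^2\big)^{1/2}\ \Big|\ W=DG+JS\Big\},$$
with $\min\emptyset=\infty$. Algorithm 1 selects the continuation that is cheapest to weave. It combines the windows of [5], the joint optimization of [13], and regularization and slack variables as in [2], [7].

> **Algorithm 1: Least-squares Weaving**
>
> **Input:** $D,\ u^{\rm ini},\ \tilde y^{\rm ini},\ u^{\rm f},\ \varepsilon$.
>
> 1. Minimize $\varepsilon^2\|G\|_F^2+\frac1h\|S\|_F^2$ over $(\hat y^{\rm f},G,S)$ subject to
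> $$\mathcal H(u^{\rm ini},u^{\rm f},\tilde y^{\rm ini},\hat y^{\rm f})=DG+JS.$$
> 2. If this is infeasible, **return** null.
> 3. Otherwise **return** a minimizing $\hat y^{\rm f}$ and the square root $\hat\Delta$ of the minimum.

This is a linearly constrained least-squares problem, so it is solvable in polynomial time. For exact data and $\varepsilon=0$, the value $\hat\Delta$ vanishes precisely when one-step weaving with depth $h$, as in [5], succeeds.

We first bound the error from above.

**Lemma 2.** Let $RD=0$, $\Delta(D,\varepsilon)<\infty$, and $\|N\|\le\nu\varepsilon\sqrt h$ with $\nu\ge0$. Then Algorithm 1 with data matrix $D+JN$ is feasible, and
$$\hat\Delta\le(1+\nu)\Delta(D,\varepsilon)+\|\xi^{\rm ini}\|,\tag{3}$$
$$\|\hat y^{\rm f}-y^{\rm f}\|\le ab_{\rm f}\Big(\sqrt{h(1+\nu^2)}\,\hat\Delta+\|\xi^{\rm ini}\|\Big).\tag{4}$$

*Proof.* Let $W=DG+JS$ attain $\Delta(D,\varepsilon)$. The candidate $\hat y^{\rm f}=y^{\rm f}$ has Hankel matrix $W+J\Xi$, where $\|\Xi\|_F\le\sqrt h\|\xi^{\rm ini}\|$. This matrix equals $(D+JN)G+J(S-NG+\Xi)$, and the triangle inequality gives (3).

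Now let $\hat W=(D+JN)\hat G+J\hat S$ be the minimizer. Since $RD=0$ and $RW=0$,
$$\|R(\hat W-W)\|_F=\|RJ(N\hat G+\hat S)\|_F\le a\sqrt{h(1+\nu^2)}\,\hat\Delta$$
by Cauchy–Schwarz. Applying (2) to $e=(\xi^{\rm ini},\hat y^{\rm f}-y^{\rm f})$ gives (4). ∎

The next two lemmas turn a large weaving cost into an explaining model with a distant prediction.

**Lemma 3.** For every finite $c\le\Delta(H,\varepsilon)$ there is $\eta\in\mathbb R^q$ with $\|\eta^\top W\|\ge c/\sqrt q$ and
$$\|\eta^\top H\|\le\varepsilon,\qquad\|\eta^\top J\|\le1/\sqrt h.\tag{5}$$

*Proof.* If $\Delta(H,\varepsilon)=\infty$, some $\eta$ annihilates $H$ and $J$ but not $W$, and we scale it. Assume the cost is finite.

For $\varepsilon>0$, put $A=(H/\varepsilon\ \ \sqrt hJ)$. Then $\Delta(H,\varepsilon)=\|A^\dagger W\|_F$. Since $A^\dagger W$ has rank at most $q$, some unit vector $v$ satisfies $\|v^\top A^\dagger W\|\ge\Delta(H,\varepsilon)/\sqrt q$. Take $\eta^\top=v^\top A^\dagger$. Then $\|\eta^\top A\|\le1$, which gives (5).

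For $\varepsilon=0$, put $\Omega=I-HH^\dagger$ and $A=\sqrt h\,\Omega J$. Then $\Delta(H,0)=\|A^\dagger\Omega W\|_F$, and the same argument applies with $\eta^\top=v^\top A^\dagger\Omega$. ∎

**Lemma 4.** Let $\eta$ satisfy (5), and obtain $R'$ by adding $\eta^\top/(2b)$ to the first row of $R$. The corresponding model $(P',Q')$ is $\varepsilon$-explaining, has $\kappa(P')\le3\kappa$, and has its prediction at distance at least $\|\eta^\top W\|/(3a_{\rm f}b)$ from $y^{\rm f}$. Consequently,
$$\Delta(H,\varepsilon)\le3\sqrt q\,a_{\rm f}b\,\omega(\varepsilon).\tag{6}$$

*Proof.* By (5), $\|P'(z)-P(z)\|\le1/(2b)$ on the closed unit disc. On that disc $\|P(z)^{-1}\|\le b$ by the maximum principle. Hence $P'$ is stable and $\|P'^{-1}\|_\infty\le2b$. Since $1/b\le1\le a_{\rm f}\le a$, we also have $\|P'\|_\infty\le3a/2$ and $\|\mathcal T_{T_{\rm f}}(P')\|\le3a_{\rm f}/2$. In particular, $\kappa(P')\le3\kappa$.

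Take a true trajectory $\bar w$ of length $L+\tau$, and run the new model with the same input and the same first $L$ outputs. By (2) applied to $R'$, the change $e$ in the remaining outputs satisfies
$$\|\mathcal T_\tau(P')e\|=\|\eta^\top\mathcal H(\bar w)\|/(2b).$$
Thus $\|e\|\le\|\eta^\top\mathcal H(\bar w)\|$ on each record, and the total change is at most $\varepsilon$. On the target, the same identity gives the stated lower bound. Lemma 3 then yields (6). ∎

**Theorem 1.** Let $\|\xi\|\le\varepsilon$ and $\|\xi^{\rm ini}\|\le\varepsilon_{\rm ini}$, and run Algorithm 1 with $\tilde H$ and $\varepsilon$. It returns null only if $\omega(\varepsilon)=\infty$. Otherwise
$$\|\hat y^{\rm f}-y^{\rm f}\|\le9h\sqrt{m+p}\;\kappa\kappa_{\rm f}\,\omega(\varepsilon)+3\sqrt h\,\kappa\,\varepsilon_{\rm ini}.\tag{7}$$
Moreover,
$$\|\hat y^{\rm f}-y^{\rm f}\|\le\kappa\big(\sqrt{2h}\,\hat\Delta+\varepsilon_{\rm ini}\big),\qquad \omega(\varepsilon)\ge\frac{\hat\Delta-\varepsilon_{\rm ini}}{6\sqrt q\,\kappa}.\tag{8}$$

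*Proof.* Each noise sample occurs in at most $h$ windows, so $\tilde H=H+JN$ with $\|N\|\le\varepsilon\sqrt h$. Feasibility depends only on the input rows, so the algorithm returns null exactly when $\Delta(H,\varepsilon)=\infty$. In that case (6) gives $\omega(\varepsilon)=\infty$. Otherwise Lemma 2 applies with $\nu=1$ and gives
$$\|\hat y^{\rm f}-y^{\rm f}\|\le3\sqrt h\,ab_{\rm f}\big(\Delta(H,\varepsilon)+\varepsilon_{\rm ini}\big).$$
Inserting (6) proves (7). The bounds (8) follow from (3), (4), and (6). ∎

By (8), the computed number $\hat\Delta$ measures informativity in both directions. Given a bound on $\kappa$, a small value certifies the prediction, and a large value rules out an accurate guarantee for any method. The algorithm itself does not use $\kappa$.

We turn to random noise. Its energy grows with the record length, so Theorem 1 would miss the benefit of averaging. We remedy this by using delayed inputs as instruments, a classical idea [22] also used in predictive control [23]. The next lemma shows that these instruments lose only a constant factor, whatever the input.

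Consider one record $(u,y)$ of length $T$, and let $\bar\kappa\ge\kappa$ be known. Set
$$K=(p+1)L+\big\lceil3\bar\kappa L\ln\big(6\bar\kappa L(2\bar\kappa)^p\big)\big\rceil,\qquad r=(m+1)(K+1).$$
Index the columns of $H$ by $t=L,\dots,T-1$, and put $u(t)=0$ for $t<0$. Let $\mathcal V$ be spanned by the vectors $(u_i(t-k))_t$, with $1\le i\le m$ and $0\le k\le K$, and by the coordinate vectors with $t\le K$. Let $\Pi$ be the orthogonal projector onto $\mathcal V$. Its rank is at most $r$.

**Lemma 5.** For every $\eta\in\mathbb R^q$, $\|\eta^\top H\Pi\|\ge\frac12\|\eta^\top H\|$.

*Proof.* We first approximate the inverse of $\chi=\det P$. Let $\rho^L=1+1/(2\bar\kappa)$, so that $\rho-1\ge\ln\rho\ge1/(3\bar\kappa L)$. Bernstein's inequality and the maximum principle bound the derivative of $P$ by $La|z|^{L-1}$ for $|z|\ge1$. Hence, for $1\le|z|\le\rho$,
$$\|P(z)-P(z/|z|)\|\le a(\rho^L-1)\le1/(2b).$$
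It follows that $|1/\chi|\le(2b)^p$ for $|z|\le\rho$. Let $\varphi$ be the Taylor polynomial of $1/\chi$ of degree $k=K-(p+1)L$. Cauchy's estimates and $\|\chi\|_\infty\le a^p$ give
$$\|1-\varphi\chi\|_\infty\le(2\bar\kappa)^p\rho^{-k}/(\rho-1)\le1/2.\tag{9}$$

Identify signals with polynomials modulo $z^T$. Let $s$ be the sequence $\eta^\top H$, extended by zero for $t<L$. Then
$$Py=Qu+f,\qquad s=\eta_u^\top u+\eta_y^\top y+f_1,$$
where $\eta_u,\eta_y$ have degree at most $L$, and $f,f_1$ have degree less than $L$. Substitute $\chi y=\operatorname{adj}(P)(Qu+f)$ and multiply by $\varphi$. This gives $\varphi\chi s=c^\top u+f_2$, with polynomials $c,f_2$ of degree at most $K$. Thus $\varphi\chi s$, restricted to $L\le t<T$, belongs to $\mathcal V$. By (9), it lies within $\|s\|/2$ of $s$. ∎

**Theorem 2.** Consider one record with deterministic input and deterministic noise-free output. Suppose $\mathbb E[\xi\xi^\top]\preceq\sigma^2I$ with $\sigma>0$, and $\mathbb E\|\xi^{\rm ini}\|^2\le\sigma_{\rm ini}^2$. Run Algorithm 1 with $\tilde H\Pi$ and $\varepsilon=\sigma\sqrt{pr}$. It returns null only if $\omega(\sigma)=\infty$. Otherwise
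$$\mathbb E\|\hat y^{\rm f}-y^{\rm f}\|\le18h\sqrt{(m+p)pr}\;\kappa\kappa_{\rm f}\,\omega(\sigma)+3\sqrt h\,\kappa\,\sigma_{\rm ini}.$$

*Proof.* By Lemma 5, the linear map $\eta^\top H\Pi\mapsto\eta^\top H$ is well defined and has norm at most $2$. Hence $H=H\Pi Z$ with $\|Z\|\le2$, and
$$\Delta(H\Pi,\varepsilon)\le2\sqrt{pr}\,\Delta(H,\sigma).$$
With Lemma 2 and (6), this proves the claim about null.

Write $\tilde H\Pi=H\Pi+JN$. Each of the $ph$ rows of $N$ is a subvector of $\xi$ multiplied by $\Pi$, so $\mathbb E\|N\|_F^2\le ph\sigma^2r$. Thus $\nu=\|N\|_F/(\varepsilon\sqrt h)$ satisfies $\mathbb E\nu^2\le1$. Combine (3) and (4), and take expectations using $1+\nu\le\sqrt{2(1+\nu^2)}$ and Cauchy–Schwarz. We obtain
$$\mathbb E\|\hat y^{\rm f}-y^{\rm f}\|\le3\sqrt h\,ab_{\rm f}\big(2\sqrt{pr}\,\Delta(H,\sigma)+\sigma_{\rm ini}\big).\tag{10}$$
Now apply (6). ∎

The factor depends on neither $T$ nor $T_{\rm f}$. For white Gaussian noise, Lemma 1 supplies the corresponding lower bound $\omega(\sigma)/4$. Letting $T$ grow gives an exact criterion, whose necessity follows a classical argument in nonlinear regression [24].

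**Corollary 1.** In Theorem 2, let the record consist of the first $T$ samples of a fixed infinite trajectory with windows $v_0,v_1,\dots$. Fix the target, let $\xi^{\rm ini}=0$, and consider the condition
$$\sum_{t\ge0}(\eta^\top v_t)^2<\infty\ \Longrightarrow\ \eta^\top W=0\qquad\text{for all }\eta\in\mathbb R^q.\tag{11}$$
If (11) holds, the expected error tends to zero as $T\to\infty$. If it fails and the noise is white Gaussian, no predictor converges in probability to the correct response for all stable models with condition number at most $3\kappa$.

*Proof.* Write $H_T$ for the data matrix, and assume (11). The costs $\Delta(H_T,\sigma)$ are nonincreasing. Suppose they stay above some $c>0$. Lemma 3 gives vectors $\eta_T$ with $\|\eta_T^\top H_T\|\le\sigma$ and $\|\eta_T^\top W\|\ge c/\sqrt q$.

The left kernels of $H_T$ stabilize at some $T_0$, and by (11) the limiting kernel annihilates $W$. We may therefore take $\eta_T$ orthogonal to it. The bound $\|\eta_T^\top H_{T_0}\|\le\sigma$ for $T\ge T_0$ then makes the sequence bounded. Any limit point violates (11). Thus the costs tend to zero, and (10) applies.

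If (11) fails, scale a violating $\eta$ so that (5) holds with $\varepsilon=\sigma$ for all $T$. Lemma 4 gives one model with a different prediction, whose entire output record lies within $\sigma$ of the true one. The two measurement laws have total variation distance at most $1/2$ for all $T$. No predictor is consistent under both. ∎

## V. Hardness of Identification

We now show that the guarantee of Theorem 1 cannot be obtained by first computing a model of lag $L$. Boolean variables will be encoded by the cubic
$$g_x(\zeta)=1+2x\zeta+2\zeta^2+x\zeta^3,\qquad x\in\mathbb R.$$

**Lemma 6.** If $x=\pm1$, $0<\delta<1$, and $|\zeta|\le1-\delta$, then $\delta/4\le|g_x(\zeta)|\le6$. For every real $x$, the polynomial $g_x$ has a zero $\zeta_0$ with
$$|\zeta_0|^{-3}\ge1+\tfrac13\big||x|-1\big|.$$

*Proof.* Since $g_{-x}(\zeta)=g_x(-\zeta)$, assume $x\ge0$. The monic polynomial $g_1$ has zeros $-1$ and $e^{\pm2\pi i/3}$, which are at least $1$ apart. All three are at distance at least $\delta$ from $\zeta$, and two are at distance at least $1/2$. This proves the lower bound, and the upper bound is immediate.

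The reciprocals of the zeros of $g_x$ are the nonzero roots of $\lambda^3+2x\lambda^2+2\lambda+x$. For $x\ge1$, their moduli have product $x$, which suffices. For $x=0$, they are $\pm i\sqrt2$. For $0<x<1$, a sign change gives a root $-\mu$ with $0<\mu<1$. The other two roots have product
$$\frac x\mu=1+\frac{1-\mu^2}{2\mu^2+1}.$$
Hence $\mu\le x$, and this product is at least $1+(1-x)/3$. One of these two roots has the required modulus. ∎

The next lemma combines $n$ cubics with a condition number independent of $n$. A slowly varying filter selects one cubic on each frequency band, and a long delay supplies its argument.

**Lemma 7.** Given $n\ge1$ and a rational $\delta\in(0,1/100]$, one can compute an integer $L$ and an injective affine family $(P_x)_{x\in\mathbb R^n}$ of scalar polynomials of degree at most $L$, with $P_x(0)=1$. The family is specified by rational coefficients, the computation is polynomial in $n$ and the bit length of $\delta$, and the following hold.

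1. If $x\in\{-1,1\}^n$, then $P_x$ is stable and $\kappa(P_x)\le56/\delta$.
2. Let $e$ be a polynomial of degree at most $L$ with $\|e\|_1\le(\delta/12)^3$. If $P_x+e$ has no zero in $|z|<1-\delta/L$, then $\big||x_j|-1\big|\le30\delta$ for every $j$.

*Proof.* Let $C_0$ be a sufficiently large absolute integer. All constants in $O(\cdot)$ below are absolute and independent of $C_0$. Set
$$M=C_0\big(n+\lceil\log_2(1/\delta)\rceil\big),\quad E=16n^2M,\quad d=2EM,\quad L=15d,\quad\gamma=1-\delta.$$
Let $c(z)=(z+z^{-1})/2$, and choose $z_j$ on the unit circle with $c(z_j)=j/n$. Define
$$\psi_j=\Big(1-\tfrac14(c-j/n)^2\Big)^E,\qquad\varphi_j=1-(1-\psi_j)^M,$$
$$P_x(z)=1+\sum_{j=1}^n\Big[g_{x_j}\big(\gamma z^{4d}\varphi_j(z)\big)-1\Big].$$
The exponents of $z^{4d}\varphi_j$ lie in $[3d,5d]$. Thus $P_x$ is affine in $x$, has the stated degree and constant term, and is computable in polynomial time. We use two estimates.

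**(A)** If $|z|=1$, then $0\le\varphi_j\le1$, and $\varphi_j\le Me^{-M}$ whenever $|c-j/n|\ge1/(2n)$. Indeed, $0\le\psi_j\le1$ and $\varphi_j\le M\psi_j$.

**(B)** If $z\in\mathbb C\setminus\{0\}$ and $|c(z)-j/n|\le1/E$, then $|\varphi_j-1|\le2^{-M}$, and $|\varphi_i|\le2^{-M}$ for $i\ne j$. This follows from
$$|\psi_j-1|\le\Big(1+\frac1{4E^2}\Big)^E-1\le\frac12,\qquad|\psi_i|\le\Big(1-\frac1{4n^2}+\frac1E\Big)^E\le e^{1-4M},$$
and $|\varphi_i|\le(1+|\psi_i|)^M-1$.

*Property 1.* Let $|z|=1$, and choose $j/n$ nearest to $c(z)$. By (A), the summands with index other than $j$ contribute at most $5nMe^{-M}\le\delta/8$. Lemma 6 gives $\delta/8\le|P_x(z)|\le7$. These bounds persist as $\gamma$ is decreased to $0$, where the polynomial becomes $1$. By the argument principle, $P_x$ has no zero in the closed disc. Hence $\kappa(P_x)\le56/\delta$.

*Property 2, bounding $x$.* Put $F=P_x+e$ and $\varrho=\gamma^{1/(4d)}\le1-\delta/L$. Neither $F$ nor $1+e$ has a zero in $|z|<\varrho$. Factoring both into linear factors shows that the $k$th Taylor coefficient of $\log(F/(1+e))$ has modulus at most $2L\varrho^{-k}/k$. For $3d\le k\le5d$, this is at most $11$.

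Write $F/(1+e)=1+V$, where $V=(P_x-1)/(1+e)$ vanishes to order at least $3d$. The series $V$ and $\log(1+V)$ agree below degree $6d$. Hence the coefficients of $P_x-1=(1+e)V$ up to degree $5d$ have modulus at most $12$. That part of $P_x-1$ is exactly $2\gamma z^{4d}\sum_ix_i\varphi_i$. Evaluate it at $z_j$, where $|x_j|$ is largest, and use (B). This gives $\max_j|x_j|=O(d)$.

*Property 2, locating a zero.* Suppose $\big||x_j|-1\big|>30\delta$ for some $j$. Since $(1-3\delta)^{-3}\le1+10\delta$, Lemma 6 gives a zero $\zeta_0$ of $g_{x_j}$ with $|\zeta_0|<1-3\delta$. Also $1\le(3|x_j|+2)|\zeta_0|$, so $1/|\zeta_0|=O(d)$.

Let $\tau=\delta|\zeta_0|/5$, and consider the circles about $\zeta_0$ of radii $\tau,3\tau,5\tau$. Each of the at most two other zeros is at distance less than $\tau$ from at most one circle. Choose a circle at distance at least $\tau$ from all zeros, and let $\mathcal D$ be the closed disc it bounds. Write $g_{x_j}(\zeta)=\prod_i(1-\zeta/\zeta_i)$. On this circle, a factor has modulus at least $1/2$ if $|\zeta_i|>2|\zeta|$, and at least $\tau/(2|\zeta|)\ge\delta/11$ otherwise. Therefore
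$$|g_{x_j}|\ge(\delta/11)^3\quad\text{on }\partial\mathcal D.$$

The disc $\mathcal D$ excludes $0$ and lies in $|\zeta|<\gamma^2$. On it, choose a holomorphic branch $z(\zeta)=(\zeta/\gamma)^{1/(4d)}$ whose argument at $\zeta_0$ is within $\pi/(4d)$ of that of $z_j$. Then $|z(\zeta)|<\varrho$ and
$$|z(\zeta)-z_j|=O\Big(\frac{\log d}{d}\Big)=O\Big(\frac{\log M}{EM}\Big).$$
For large $C_0$, estimate (B) applies throughout $\mathcal D$. Thus
$$|F(z(\zeta))-g_{x_j}(\zeta)|\le O(nd\,2^{-M})+(\delta/12)^3<(\delta/11)^3,$$
where we used $nd\le32M^5$ and $2^{-M/2}\le\delta^3$. By Rouché's theorem, $F$ has a zero in $|z|<\varrho$, a contradiction.

Finally, if the family were not injective, it would be constant on a line through $(1,\dots,1)$. This contradicts properties 1 and 2. ∎

**Theorem 3.** The following statements hold for exact rational data with $m=p=1$ and several records. They also hold for $p=1$, one record, and an unrestricted number of inputs.

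1. Assume $\mathrm P\ne\mathrm{NP}$. For every polynomial-time algorithm that maps records and $L$ to a model (1), there are records generated by a stable model with $\kappa\le5600$ for which the returned model has one of two defects.
   - **(a)** It mispredicts a recorded output sample by more than $10^{-10}/h$, given the inputs and the preceding $L$ outputs. For this target, $\omega(0)=0$.
   - **(b)** Its response $\hat y$ from rest to a unit pulse on the first input satisfies $\limsup_t|\hat y(t)|^{1/t}>1+1/(100L)$. For this target, $\omega(0)\le22400$ at every horizon.
2. Assume $\mathrm{NP}\ne\mathrm{RP}$, and fix $C>0$ and $0<\alpha\le1$. No polynomial-time predictor has error at most $s^C\kappa^{1-\alpha}\omega(0)$ on all stable instances with $T_{\rm f}=1$, where $s$ is the bit size of the instance.

*Proof.* Take a Boolean circuit of NAND gates. Introduce a bit for each input and each gate output, and one auxiliary bit per gate, for a total of $n$ bits. For a gate with inputs $\beta_1,\beta_2$, output $\beta_3$, and auxiliary bit $\beta_4$, impose
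$$\beta_1+\beta_2+2\beta_3-\beta_4=2.$$
Also require the circuit's output to be $1$. The binary solutions correspond bijectively to satisfying assignments. Put $x=2\beta-1$, and let $X$ be the affine set of real solutions. It is nonempty because each gate has its own auxiliary variable.

If $x\in X$ and $\big||x_j|-1\big|\le0.3$ for all $j$, then $\operatorname{sign}(x)\in X$. Indeed, rounding changes each equation by at most $5\cdot0.15<1$, and the resulting residual is an integer.

Take the family from Lemma 7, and let $\mathcal S\subseteq\mathbb R^h$ be the span of the coefficient vectors of $P_x$, $x\in X$. Form the following records of length $h$:

- for each column $f$ of the orthogonal projector onto $\mathcal S^\perp$, take $u=0$ and $y(L-k)=f_k$;
- for each $k=1,\dots,L$, take $y=0$ and a unit input pulse at time $L-k$;
- take unit pulses in both $u$ and $y$ at time $L$.

Consider a scalar model $(\hat P,\hat Q)$, normalized by $\hat P_0=1$. Up to sign, its one-step errors on these records are the entries of the projection of $\hat P$ onto $\mathcal S^\perp$ and the coefficients of $\hat Q-1$. The normalized models that fit exactly are therefore $(P_x,1)$ with $x\in X$.

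*Statement 1.* Take $\delta=1/100$. If the circuit is satisfiable, Lemma 7 shows that a stable model with $\kappa\le5600$ generates the records. The ambiguity is zero for the targets in (a). The impulse response of a stable model $(P_x,1)$ has norm at most $\|1/P_x\|_\infty\le\kappa(P_x)$. Hence the ambiguity in (b) is at most $4\kappa$.

Suppose the returned model has neither defect. Let $e_0$ be the projection of $\hat P$ onto $\mathcal S^\perp$. The absence of (a) gives $\|e_0\|_1\le10^{-10}$ and $\|\hat Q-1\|_1\le10^{-10}$. Let $\mu$ be the constant term of $\hat P-e_0$. Then
$$\hat P/\mu=P_x+e,\qquad x\in X,\qquad\|e\|_1\le2\cdot10^{-10}<(\delta/12)^3,$$
and $x$ can be computed by linear algebra. The polynomial $\hat Q$ has no zero in the closed unit disc, so it cancels no zero of $\hat P$ there. The absence of (b) thus implies that $\hat P$ has no zero in $|z|<1-\delta/L$. By Lemma 7, $\operatorname{sign}(x)$ gives a satisfying assignment.

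If an algorithm always avoided both defects, we could run it for its polynomial time bound and check this assignment. That would decide circuit satisfiability.

*Statement 2.* Suppose the circuit has exactly one satisfying assignment, encoded by $x^*$. Assume $n\ge7$ and take $\delta=2^{-n}$. The true model $(P_{x^*},1)$ has $\kappa\le56/\delta$. By Lemma 7, every stable explaining model has $\max_j|x_j-x_j^*|\le30\delta$.

Fix $j$. By injectivity, we can compute rationals $\theta_k$ such that $x_j=\sum_{k=0}^L\theta_k(P_x)_k$ for all $x$. Choose the target with zero input and initial outputs $y(L-k)=-\theta_k$, $1\le k\le L$. The prediction of $(P_x,1)$ is $x_j-\theta_0$, so $\omega(0)\le30\delta$.

The assumed predictor has error at most $1680\,s^C2^{-\alpha n}$. Since $s$ is polynomial in $n$, this is less than $1$ for large $n$, and the prediction reveals $x_j^*$. Repeating for each $j$ finds $x^*$. By the Valiant–Vazirani theorem [25], a polynomial-time algorithm that finds the solution of every uniquely satisfiable instance implies $\mathrm{NP}=\mathrm{RP}$.

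*One record.* Concatenate the records, inserting one zero sample between consecutive ones. For each inserted sample, add a new input with a unit pulse at that time and zeros elsewhere. Every new window contains exactly one such pulse. The numerator coefficient that multiplies it occurs in no other equation, so the new windows impose no condition on $P$ or on the first numerator. Both arguments apply with the new inputs set to zero on the targets. ∎

On the data of statement 1, Algorithm 1 is exact for the targets in (a) and has error $O(L)$ for the target in (b), at every horizon. Statement 2 shows that the exponent of $\kappa$ in (7) is optimal for $T_{\rm f}=1$. Statement 1 concerns models of the prescribed lag $L$; we make no claim about models of larger lag.

## VI. Numerical Example

Let $m=p=1$, $L=2$, $P(z)=1-\frac32z+\frac34z^2$, and $Q=1$. This system is stable. Take the two exact records
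$$u=(0,0,0),\ y=(0,1,\tfrac32)\qquad\text{and}\qquad u=(1,1,1),\ y=(4,4,4).$$
The target is the equilibrium $u\equiv1$, $y\equiv4$, but its initial outputs are measured as $(4,4+\theta)$ with $\theta\ne0$. Exact weaving fails at the second step.

With $P_0=1$, the records impose only $P_1=-3/2$ and $Q(1)=4P(1)$. The minimum-norm fit has $P_2=8/19$ and a pole near $1.126$. Its error exceeds $10^5|\theta|$ after 100 steps.

Write $e(t)=\hat y^{\rm f}(t)-4$, with $e(-2)=0$ and $e(-1)=\theta$. After eliminating $G$ and $S$, Algorithm 1 with $\varepsilon=0$ minimizes
$$\sum_{t=0}^{T_{\rm f}-1}\Big[e(t-2)^2+\tfrac4{13}\big(e(t)-\tfrac32e(t-1)\big)^2\Big].$$
The interior optimality condition is $3e(t+1)-13e(t)+3e(t-1)=0$. As $T_{\rm f}\to\infty$, the error tends to $e(t)=\theta\lambda^{t+1}$, where $\lambda=(13-\sqrt{133})/6\approx0.245$.

## VII. Conclusion

For stable systems with a lag bound, the weaving cost determines the achievable prediction error up to factors independent of the data and the horizon. Least squares attains this error without any excitation assumption. Unless $\mathrm P=\mathrm{NP}$, polynomial-time identification at the same lag cannot do so. For arbitrary horizons, our bounds place the best polynomial-time exponent of $\kappa$ between $1$ and $2$, assuming $\mathrm{NP}\ne\mathrm{RP}$, and we have not closed this gap. Random noise under feedback and the use of an additional bound on the system order also remain open.
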